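\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xs}{\mathbb{X}^*}

\begin{document}

\title{Fixed-Time Gradient Flows Under the Polyak--\L ojasiewicz Inequality: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed-time gradient flow (FxTGF) reaches a minimizer within a time bounded independently of its starting point. Shi, Xu, Wen and Cao obtained such a bound for a broad class of possibly discontinuous flows under the Polyak--\L ojasiewicz inequality. We prove their theorem by differentiating one explicit function, which is bounded and decreases at least at unit rate until the optimal set is reached. Only the ordinary chain rule and the definition of a Filippov set are used. No set-valued derivative, comparison principle or fixed-time stability lemma is needed. The same computation gives the exact worst-case settling time and covers the finite-time and exponential protocols. Finally, two examples show that two conventions implicit in the original theorem, on null sets and on the lifetime of solutions, cannot be dropped.
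\end{abstract}

\section{Introduction}
The gradient flow $\dot x=-\nabla f(x)$ is the basic continuous-time model of a descent method. Under the Polyak--\L ojasiewicz (PL) inequality \cite{Karimi}, its optimality gap decays exponentially, but in general never vanishes. Finite-time (FT) convergence \cite{Bhat} can be obtained by passing the gradient through a nonlinear function. Normalized and signed flows are analyzed in \cite{Cortes06}, and discontinuous Newton-like flows in \cite{Romero}.

Fixed-time (FxT) convergence \cite{Polyakov} asks in addition for one time bound that serves all initial states. In \cite{GargPanagou}, it is established for a particular flow and for PL functions with a unique minimizer. Shi, Xu, Wen and Cao \cite[Thm.~1]{Shi} extend this to arbitrary PL functions and to flows $\dot x=-g(\nabla f(x))$ in which $g$ may be discontinuous. Their proof has three stages. The gap is differentiated by a set-valued Lie derivative lemma \cite[Prop.~10]{Cortes08}. The velocity is then decomposed by sum and composition rules for Filippov sets. Lastly, the resulting differential inequality is handed to the FxT stability lemma of \cite{Polyakov}.

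Other tools exist for the first and last stages. In \cite{Makarenkov}, an FT Lyapunov theorem for Filippov systems is proved without generalized derivatives. The best constant in the lemma of \cite{Polyakov} is computed in \cite{Aldana1}. General decay laws are treated in \cite[Thm.~17]{Aldana2} and, recently, in \cite[Thm.~2]{Garg26}. Both of these criteria assume unique solutions and rely on the comparison lemma.

This note gives a proof that needs none of these results. We take the exact settling time of the flow on a quadratic, write it as a function of the optimality gap, and use it as a certificate for an arbitrary PL function. The contributions are as follows.
\begin{enumerate}
\item We give a short, self-contained proof of \cite[Thm.~1]{Shi}. Convexity, a Lipschitz gradient, bounded sublevel sets and uniqueness of minimizers or trajectories are not assumed.
\item With no additional argument, the proof bounds the settling time by a quantity that is attained for every initial gap. It also yields the bounds of \cite[Props.~1 and 2]{Shi}, which are proved separately there.
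\item We specify the solutions to which the theorem applies. They include all those handled by the original proof, and we show by examples that the statement fails without this specification.
\end{enumerate}

Section~\ref{sec-pre} fixes the setting. Section~\ref{sec-main} states the theorem and compares its proof with earlier ones. Three examples are worked out in Section~\ref{sec-ex}, and Section~\ref{sec-con} concludes. The whole proof of the theorem is Appendix~A.

\section{Preliminaries and Problem Formulation}\label{sec-pre}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $B(x,\delta)$ for an open ball, $\overline{\mathrm{co}}$ for the closed convex hull and $\odot$ for the componentwise product. Null sets and ``a.e.'' refer to Lebesgue measure. A map is \emph{locally essentially bounded} (l.e.b.) if it is bounded near each point after a null set is removed. A map $g$ is \emph{sign-preserving} if $g_i(y)$ and $y_i$ have the same sign for all $y$ and $i$.

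\subsection{Filippov Solutions}
The Filippov set of $X:\R^n\to\R^n$ at $x$ is
\begin{equation}\label{fil}
\F[X](x)=\bigcap_{\delta>0}\ \bigcap_{N\ \mathrm{null}}\overline{\mathrm{co}}\,X\big(B(x,\delta)\setminus N\big).
\end{equation}
A \emph{solution} of a differential inclusion is a locally absolutely continuous curve on an interval $I=[0,b)$, $b\le\infty$, that satisfies the inclusion a.e. A \emph{Filippov solution} of $\dot x=X(x)$ is a solution of $\dot x\in\F[X](x)$.

We use the ordinary chain rule in the following form. If $W$ is $C^1$ on an open set containing $x([0,t])$ and $x$ is absolutely continuous on $[0,t]$, then
\begin{equation}\label{chain}
W(x(t))-W(x(0))=\int_0^t\nabla W(x(u))^T\dot x(u)\,du .
\end{equation}

\subsection{Problem Formulation}
The task is to minimize $f:\R^n\to\R$ by the flow
\begin{equation}\label{flow}
\dot x=X(x):=-g(\nabla f(x)),\qquad x(0)=x_0 .
\end{equation}
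Assumptions \ref{a1} and \ref{a2}, like Assumption \ref{a3} below, are those of \cite{Shi}.

\begin{ass}\label{a1}
The set $\Xs$ of minimizers of $f$ is nonempty. The minimum value is denoted by $f^*$.
\end{ass}

\begin{ass}\label{a2}
The function $f$ is $C^1$, and for some $\mu>0$,
\begin{equation}\label{PL}
\|\nabla f(x)\|\ge s(x):=\sqrt{2\mu(f(x)-f^*)},\quad\forall x\in\R^n .
\end{equation}
\end{ass}

Inequality \eqref{PL} is the PL inequality after taking square roots.

\section{FxTGFs: Settling Time and Extensions}\label{sec-main}
We first introduce the certificate and state the theorem. We then treat other protocols and the lifetime of solutions. Neither of these supplements is used in the proof of the theorem.

\subsection{First-Order FxTGFs}
\begin{definition}[\cite{Shi}]
For $k\ge0$ and $c>0$, the class $\F_k^c$ consists of the measurable, l.e.b., sign-preserving maps $g_k:\R^n\to\R^n$ such that
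\begin{equation}\label{class}
y^T\eta\ge c\|y\|^{1+k},\quad\forall y\in\R^n,\ \eta\in\F[g_k](y).
\end{equation}
\end{definition}

\begin{ass}\label{a3}
There are $0\le p<1<q$ and $\sigma,\rho>0$ such that $g=g_p+g_q$ with $g_p\in\F_p^\sigma$ and $g_q\in\F_q^\rho$.
\end{ass}

A discontinuous protocol can be regularized before or after it is composed with $\nabla f$. The second choice gives the Filippov solutions of \eqref{flow}. The first gives
\begin{equation}\label{incl}
\dot x\in-\F[g_p](\nabla f(x))-\F[g_q](\nabla f(x)),
\end{equation}
which is the inclusion analyzed in \cite[App.~B]{Shi}. We treat both. The certificate is
\begin{equation}\label{tau}
\tau(x)=\frac1\mu\int_0^{s(x)}\frac{dr}{\varphi(r)},\qquad \varphi(r)=\sigma r^p+\rho r^q .
\end{equation}

\begin{thm}\label{main}
Under Assumptions \ref{a1}--\ref{a3}, let $x:I\to\R^n$ start at $x_0$ and be either
\begin{enumerate}
\item[(a)] any solution of \eqref{incl}, or
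\item[(b)] any Filippov solution of \eqref{flow}, provided that $X$ is l.e.b. and that, at $y=\nabla f(z)$ for a.e. $z\notin\Xs$,
\begin{equation}\label{point}
y^Tg(y)\ge\|y\|\varphi(\|y\|).
\end{equation}
\end{enumerate}
Then $x(t)\in\Xs$ for all $t\in I$ with $t\ge\tau(x_0)$, and
\begin{equation}\label{bound}
\tau(x_0)\le\frac1{\mu\sigma(1-p)}+\frac1{\mu\rho(q-1)} .
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{remark}
The right side of \eqref{bound} is the bound of \cite[Thm.~1]{Shi}. That theorem is worded for Filippov solutions of \eqref{flow}, and its proof passes to \eqref{incl} through the rule
\begin{equation}\label{rule}
\F[g_k\circ\nabla f](x)\subset\F[g_k](\nabla f(x)),\quad k=p,q.
\end{equation}
Whenever this rule is valid, part (a) therefore gives the theorem with no added hypothesis. However, \eqref{class} ignores the values of $g$ on a null set, and the range of $\nabla f$ may lie in that set. Both \eqref{rule} and the literal statement can then fail (Case~2), so some proviso in (b) is unavoidable. The proviso holds for every $f$ if $g$ is locally bounded and satisfies \eqref{point} at all $y\ne0$, as the explicit protocols of \cite{Shi} do.
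\end{remark}

\begin{remark}
The individual devices in the proof are classical. The integral of $1/\varphi$ goes back to Osgood \cite{Osgood} and is the settling time in \cite{Aldana1,Aldana2,Garg26}. Splitting it at $r=1$ corresponds to the two phases in \cite{Polyakov}. Reparametrizing the gap is the desingularization of \L ojasiewicz and Kurdyka \cite{Kurdyka}. Decrease at a constant rate is the FT criterion of \cite{Paden,Cortes06}, and the passage of a smooth Lyapunov inequality to convex hulls appears in \cite{Filippov}. Closest in technique is \cite[Lemma~1]{Romero}, where a one-power differential inequality is integrated directly.

The saving comes from changing variables \emph{before} regularizing the field or following a trajectory. What remains is the single linear constraint $\nabla\tau^T\dot x\le-1$, which survives convexification and leaves no nonlinear differential inequality to solve. Table~\ref{tab} lists what is thereby avoided. This also matters for validity: the stability lemma quoted in \cite{Shi} requires a positive definite, radially unbounded function, and $f-f^*$ need be neither.
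\end{remark}

\begin{table}[t]
\caption{Results invoked by each proof.}\label{tab}
\centering\small
\begin{tabular}{p{3.2cm}p{4.5cm}}
\hline
Proof and scope & Results invoked\\
\hline
\cite{GargPanagou}: one protocol, unique minimizer & Uniqueness of solutions, quadratic growth, FxT stability lemma\\[2pt]
\cite[Thm.~1]{Shi}: present setting & Set-valued Lie derivative lemma, Filippov sum and composition rules, FxT stability lemma\\[2pt]
\cite[Thm.~2]{Garg26}: general criterion, unique solutions, compact sublevel sets & Set-valued Lie derivative lemma, invariance principle, comparison lemma\\[2pt]
Theorem \ref{main} & Chain rule \eqref{chain}\\
\hline
\end{tabular}
\end{table}

\subsection{Other Protocols}
The two-power form of $\varphi$ matters only for the estimate \eqref{bound}.

\begin{prop}\label{gen}
Suppose Assumptions \ref{a1} and \ref{a2} hold. Let $\varphi:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing with $\int_0^1dr/\varphi(r)<\infty$, and define $\tau$ by the integral in \eqref{tau}. If $g$ is locally bounded and satisfies \eqref{point} for all $y\ne0$, then every Filippov solution of \eqref{flow} lies in $\Xs$ at all $t\in I$ with $t\ge\tau(x_0)$.
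\end{prop}
\begin{IEEEproof}
Steps 1)--3) of Appendix A use only the listed properties of $\varphi$.
\end{IEEEproof}

The choice $\varphi(r)=\sigma r^p$ gives the FT bound $s(x_0)^{1-p}/(\mu\sigma(1-p))$ of \cite[Prop.~2]{Shi}. For $g(y)=\alpha e^{\|y\|}y/\|y\|$ with $\alpha>0$, take $\varphi(r)=\alpha e^r$ to get $\tau\le1/(\alpha\mu)$. For $g(y)=\alpha\,\mathrm{sign}(y)\odot e^{|y|}$, some coordinate satisfies $|y_i|\ge\|y\|/\sqrt n$. Hence $\varphi(r)=\alpha e^{r/\sqrt n}/\sqrt n$ is admissible, and $\tau\le n/(\alpha\mu)$. These are the two bounds of \cite[Prop.~1]{Shi}.

\subsection{Lifetime of Solutions}
In \cite{Shi}, solutions are tacitly taken to exist until they settle. Theorem~\ref{main} holds on any interval of existence, and in particular on $[0,\infty)$. Its assumptions alone do not exclude an earlier escape to infinity (Case~3), but mild conditions do.

\begin{prop}\label{life}
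A solution as in Theorem \ref{main} is bounded on bounded subsets of $I$ if $f$ has bounded sublevel sets, or if for some $C>0$,
\begin{equation}\label{growth}
\|g_k(y)\|\le C\big(1+y^Tg_k(y)\big),\quad\forall y,\ k=p,q .
\end{equation}
\end{prop}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

A locally bounded, sign-preserving $g_k$ satisfies \eqref{growth} if $g_k(y)$ is parallel to $y$, as one sees by separating $\|y\|\le1$ from $\|y\|>1$. The same reasoning in each coordinate covers componentwise protocols.

\section{Examples}\label{sec-ex}
The first case shows that $\tau$ is the best possible bound. The other two justify the wording of Theorem~\ref{main}. All protocols are set to zero at $y=0$.

\subsection{Case 1: Quadratic Cost}
Let $f(x)=\frac\mu2\|x\|^2$ and $g(y)=\varphi(\|y\|)y/\|y\|$. Both \eqref{PL} and \eqref{point} are equalities, so $\nabla\tau^TX=-1$ away from the origin by \eqref{grad} in Appendix~A. The settling time is therefore exactly $\tau(x_0)$. With $\theta=(1-p)/(q-p)$, the substitution $w=(\rho/\sigma)r^{q-p}$ and Euler's beta integral give
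\begin{equation*}
\sup_{x_0}\tau(x_0)=\frac{\pi}{\mu(q-p)\,\sigma^{1-\theta}\rho^{\theta}\sin\pi\theta}.
\end{equation*}
Thus the scalar constant of \cite{Aldana1} is also the least uniform bound for the whole class in Theorem~\ref{main}. For $p=0$, $q=2$ and $\mu=\sigma=\rho=1$, it equals $\pi/2$, whereas \eqref{bound} gives $2$.

\subsection{Case 2: A Protocol Altered on a Null Set}
On $\R^2$, let $f(x)=x_1^2/2$, so that $\mu=1$. For $k=p,q$, put
\begin{equation*}
g_k(y)=\begin{cases}\|y\|^{k-1}y,&y_2\ne0,\\ y/2,&y_2=0.\end{cases}
\end{equation*}
The line $y_2=0$ is null, so $\F[g_k](y)=\{\|y\|^{k-1}y\}$ for every $y\ne0$. Hence Assumptions \ref{a1}--\ref{a3} hold with $\sigma=\rho=1$. But $\nabla f$ takes all its values on that line, and \eqref{flow} reads $\dot x_1=-x_1$, $\dot x_2=0$. No Filippov solution with $x_1(0)\ne0$ ever reaches $\Xs$. Condition \eqref{point} therefore cannot be deleted from part (b).

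\subsection{Case 3: Finite Escape}
On $\R^2$, let $f=h^2/2$ with
\begin{equation*}
h(x)=(1+e^{x_2})x_1+1+2e^{-x_2}.
\end{equation*}
Since $h$ has zeros and $\|\nabla h\|\ge1$, Assumptions \ref{a1} and \ref{a2} hold with $f^*=0$ and $\mu=1$. Along the curve $\gamma(w)=(e^{-2w},w)$, $w\ge1$, we have
\begin{equation*}
h=1+3e^{-w}+e^{-2w},\quad y=\nabla f=h\cdot(1+e^w,-e^{-w}).
\end{equation*}
Here $y_1=e^w+4+4e^{-w}+e^{-2w}$ increases strictly to infinity. So there is a continuous $K:\R\to[1,\infty)$ with $K(y_1)=\frac12(1+e^w)e^{3w}$ along $\gamma$. Fix $0<p<1<q$ and set
\begin{equation*}
g_k(y)=\|y\|^{k-1}\big(y_1,K(y_1)y_2\big),\quad k=p,q.
\end{equation*}
These maps are continuous and satisfy Assumption \ref{a3} with $\sigma=\rho=1$. Substitution gives $X(\gamma(w))=\lambda(w)\gamma'(w)$, where
\begin{equation*}
\lambda=\tfrac12\big(\|y\|^{p-1}+\|y\|^{q-1}\big)h\,(1+e^w)e^{2w}\ge\tfrac12e^{3w}.
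\end{equation*}
The solution of $\dot w=\lambda(w)$, $w(0)=1$, blows up in finite time. Thus $\gamma(w(t))$ solves \eqref{flow} and escapes to infinity while $f>1/2$.

\section{Conclusion}\label{sec-con}
The FxT theorem of \cite{Shi} follows from one gradient computation: by the PL inequality, the settling time of the quadratic model decreases at least at unit rate along every admissible trajectory. The argument needs no stability theory, and its bound is exact. We have not revisited the disturbed, Newton-based, projected or proximal flows of \cite{Shi}, for which similar certificates can be sought.

\section*{Appendix}
\subsection*{A. Proof of Theorem \ref{main}}
\begin{IEEEproof}
Keeping one term of $\varphi$ on each side of $r=1$ gives
\begin{equation*}
\mu\tau\le\int_0^1\frac{dr}{\sigma r^p}+\int_1^\infty\frac{dr}{\rho r^q}
=\frac1{\sigma(1-p)}+\frac1{\rho(q-1)} .
\end{equation*}
So $\tau$ is finite and \eqref{bound} holds.

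1) \emph{The gradient of $\tau$.} On the open set $\Omega=\R^n\setminus\Xs$, the function $\tau$ is positive and $C^1$. Since $\nabla s=\mu\nabla f/s$,
\begin{equation}\label{grad}
\nabla\tau=\frac{\nabla f}{s\,\varphi(s)} .
\end{equation}
Write $y=\nabla f$. By \eqref{PL} and monotonicity, $\|y\|\varphi(\|y\|)\ge s\varphi(s)$. Hence, at each point of $\Omega$ and for every vector $\eta$,
\begin{equation}\label{key}
y^T\eta\ge\|y\|\varphi(\|y\|)\quad\Longrightarrow\quad\nabla\tau^T\eta\ge1 .
\end{equation}

2) \emph{The velocity.} We claim that
\begin{equation}\label{unit}
\nabla\tau(x)^T\dot x\le-1\quad\text{for a.e. $t$ with }x(t)\in\Omega .
\end{equation}
In case (a), add the inequalities \eqref{class} for $g_p$ and $g_q$, and apply \eqref{key} to $\eta=-\dot x$.

In case (b), \eqref{point} and \eqref{key} give $\nabla\tau(z)^TX(z)\le-1$ for a.e. $z\in\Omega$. Fix $x\in\Omega$ and $\varepsilon>0$. As $\nabla\tau$ is continuous and $X$ is l.e.b., a.e. $z$ in a small ball about $x$ satisfies
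\begin{align*}
\nabla\tau(x)^TX(z)&\le-1+\|\nabla\tau(x)-\nabla\tau(z)\|\,\|X(z)\|\\
&\le-1+\varepsilon .
\end{align*}
The half-space $\{v:\nabla\tau(x)^Tv\le-1+\varepsilon\}$ is closed and convex, so it contains $\F[X](x)$ by \eqref{fil}. Letting $\varepsilon\downarrow0$ proves \eqref{unit}.

3) \emph{Integration.} The gradient $\nabla f$ vanishes on $\Xs$ and is a positive multiple of $\nabla\tau$ on $\Omega$. By \eqref{unit} and \eqref{chain}, $f(x(t))$ is therefore nonincreasing. So if $x(t)\in\Omega$, then $x([0,t])\subset\Omega$, and integrating \eqref{unit} gives
\begin{equation*}
0<\tau(x(t))\le\tau(x_0)-t .
\end{equation*}
Thus $x(t)\notin\Xs$ forces $t<\tau(x_0)$.
\end{IEEEproof}

\subsection*{B. Proof of Proposition \ref{life}}
\begin{IEEEproof}
The first condition suffices because $f(x(t))$ is nonincreasing. The second says that $(a-Cy)^Tg_k(y)\le C$ for every unit vector $a$. This is a linear inequality in $g_k(y)$ with continuous coefficients. The half-space argument of Step 2) transfers it to $\F[g_k](y)$ in case (a), and transfers its sum over $k=p,q$ to $-\F[X](x)$ in case (b). In either case, maximizing over $a$ gives
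\begin{equation*}
\|\dot x\|\le C\big(2-\nabla f(x)^T\dot x\big)\quad\text{a.e.}
\end{equation*}
By \eqref{chain}, $\|x(t)-x_0\|\le C\big(2t+f(x_0)-f^*\big)$.
\end{IEEEproof}

\end{document}
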